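# Opportunistic Relaying Without Feedback: Order-Optimal Age of Information in Cooperative Networks on a Collision Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends Bernoulli-generated status updates to a destination with the help of $N$ relays. The topology is arbitrary, the links suffer independent erasures with known probabilities, and any two simultaneous transmissions collide at every receiver. We determine, up to universal constants, how much coordination is worth for the average Age of Information (AoI) of such a system. First, we construct a relaying protocol that uses no acknowledgements, carrier sensing, collision detection or reverse links. Its packets carry headers of polylogarithmic length, which are assumed to fit in a slot. On every network and at every arrival rate, its average AoI is within a universal constant factor of the best centralized policy with complete feedback. The constant obtained is very large, but it depends on neither the number of hops nor the link qualities. Second, we show that the best protocol with dedicated slots loses a factor $\Theta(N/\log N)$ in the worst case, by proving matching upper and lower bounds.

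## I. Introduction

A remote monitor is only as useful as the last update it has received. The Age of Information (AoI), the time since that update was generated, makes this requirement quantitative [1]. Relays can reduce the AoI by forwarding updates that they overhear. The set of relays that overhear a transmission is random, however, so the network must somehow decide who transmits next.

Li, Chen, Zhou and Li [2] proposed an age-oriented opportunistic relaying protocol for one relay and a direct link, and derived its average AoI. They argued that conventional cooperation, which dedicates channel resources to the relay as in [3], is suboptimal for freshness. Their protocol relies on acknowledgements (ACKs) and sensing that take no time, and its sequel [4] uses a coordinator with perfect feedback. For larger networks, age-optimal policies are known for interference-free links with exponential service times [5]. Stationary randomized and age-aware schedules have been developed under interference [6]. Two-hop multi-relay protocols with reduced signaling appear in [7], and feedback-free access over a single hop is studied in [8].

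For a single packet, the delay-optimal policy with feedback lets the best current holder transmit [9], [10]. Agreeing on that holder is a central difficulty of opportunistic routing [11]. When the goal is throughput, coding over many packets removes the need for agreement [12], [13], but a status update cannot wait for a long block. In noisy radio networks with local collisions and one constant erasure probability, broadcast over a known topology takes time linear in the diameter plus a polylogarithmic term [14]. General protocols can be simulated there with an overhead that grows with the degree [15]. These results do not compete with an opportunistic router that exploits many weak, unequal links.

This leaves two questions raised by [2]. Does the benefit of opportunistic relaying depend on free feedback? And how much is lost by dedicating slots? We answer both for arbitrary topologies with known, independent erasures in one collision domain.

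1. **Feedback is worth at most a constant factor** (Theorem 1). A blind opportunistic relaying (BoR) protocol with polylogarithmic headers achieves the optimal average AoI up to a universal, though very large, constant.
2. **Dedicated slots cost $\Theta(N/\log N)$ in the worst case** (Theorem 2).

To our knowledge, both results are new even for the delay of a single packet.

The main idea is to let collisions do the work of ACKs. A new holder cannot tell its predecessors to stop, but it can jam the few slots in which they will retry. A retry then gets through only when all later holders have given up. Two ingredients are borrowed: isolating one contender by random thinning, as in [16], and keeping fallback points at geometrically growing distances, as in interactive coding [17], [18]. The difficulty is to combine them at constant cost when no node observes a failure and successive hops have unrelated time scales.

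## II. System Model and Protocol Description

The network consists of a source S, a destination D and $N$ half-duplex relays. Slot $t=0,1,\dots$ lasts from time $t$ to $t+1$, and all nodes know the slot number. A transmission occupies one slot. It is either a dummy packet, which receivers ignore, or one stored update with a header. D only listens.

If node $i$ is the only transmitter, each other node $j$ receives the packet with probability $P_{ij}$, independently over receivers and slots. If several nodes transmit, nobody receives anything. The matrix $(P_{ij})$ is known and arbitrary, so it may contain a direct link and need not be symmetric. We assume that S has a path to D, and we discard relays that have none.

We compare three classes of protocols.

- In a *centralized* policy, a controller observes all past receptions and all arrivals so far, and chooses the transmitter in each slot.
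- In a *feedback-free* protocol, each node acts only on its own coin flips and the packets it has received or generated. A transmitter learns nothing. A listener cannot distinguish silence, erasure and collision.
- In a *dedicated-slot* protocol, each slot is assigned to one node, which alone may use it. The assignment may be random and time-varying, but it is independent of the channel outcomes.

A centralized policy can simulate the other two classes.

### A. Anypath Distance

Let $R_i$ be the random set of receivers when $i$ transmits alone. The anypath distances [9], [10] are given by $T_D=0$ and

$$\mathbb E\Big[\big(T_i-\min_{j\in R_i}T_j\big)^+\Big]=1,\qquad i\ne D, \tag{1}$$

where $\min\emptyset=\infty$. They are computed as in Dijkstra's algorithm. For each unsettled node, solve (1) with $R_i$ restricted to the settled nodes, and settle a node with the smallest solution. The settled values are nondecreasing, so nodes settled later contribute nothing to (1). We write $T=T_S$.

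For $T_j<T_i$, let $Q_{ij}$ be the probability that $j$ has the smallest distance in $R_i$, with ties broken by index. Otherwise let $Q_{ij}=0$. Put $\tau_i=1/\sum_jQ_{ij}$ and $\tau_D=0$. For $i\neq D$,

$$Q_{ij}\le P_{ij},\qquad \sum_jQ_{ij}(T_i-T_j)=1,\qquad 1\le\tau_i\le T_i. \tag{2}$$

The *anypath walk* moves from $i$ to $j$ with probability $Q_{ij}$ and otherwise stays at $i$. By (2), its distance falls by one per step on average. It therefore reaches D from S in mean time $T$.

### B. Protocol Description

We first fix some universal constants. For an integer $G_0\ge4$, let $\nu$ be the law of an integer random variable $G$ with

$$\Pr(G\ge G_0+k)=(k+1)^2\,4^{-k},\qquad k=0,1,\dots \tag{3}$$

Let $\kappa=1/\mathbb E[2G+1]$ and $\Gamma=(2\,\mathbb E[G^4])^{1/2}$. Since $\Gamma$ grows polynomially in $G_0$, we can choose $G_0$, and then $\theta$ and $K$, so that

$$3072\,\Gamma^2\,4^{-G_0}\le10^{-3},\qquad \theta=\frac1{25000\,\Gamma},\qquad K=\frac{2e\ln(1/\theta)}{\kappa\theta}. \tag{4}$$

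BoR runs in frames of $F=\lceil 8000\,\Gamma KT\rceil$ slots. At the start of each frame, all protocol state is erased and S selects its freshest update for delivery.

The update is carried by *teams*. A team is a set of nodes, usually a single node, whose members need not know one another. It has three attributes:

- a *scale* $b$, which is a power of two;
- a *depth* $G$;
- a *calendar*, which is an increasing sequence of slots with positions $0,1,2,\dots$

The team's *guard* consists of the calendar positions $[0,b)$. For $1\le r\le G$, its $r$th *window* consists of the positions

$$\big[\,4^rb,\ (4^r+r)b\,\big).$$

The guard and the windows are the team's *own slots*. The team is *alive* from its creation until the end of its last window. The rules are as follows.

**Rule 1 (root).** The first team is $\{S\}$. Its depth is infinite and its calendar contains every slot. Its scale $b_0$ is the least power of two that is at least $K\tau_S$.

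**Rule 2 (access).** A member of an alive team sends a dummy in every guard slot and in every slot outside its calendar. In each slot of window $r$, it sends the update independently with probability $1/r$. Otherwise it listens.

**Rule 3 (header).** For each copy of the update, the sender draws a fresh pair $(g,\ell)$. Each pair with $\ell\in\{0,\dots,2g\}$ has probability $\kappa\nu(g)$. The header contains this pair and the sender's identity. It also contains the scale, depth and current calendar position of the sender's team and of each alive ancestor of that team.

**Rule 4 (volunteering).** Suppose that $j$ receives the update from $i$ in window $r$ of a team of scale $b$, and that $Q_{ij}>0$. Let $\beta_j$ be the least power of two that is at least

$$\max\big\{4^rb/16,\ K(T_i-T_j),\ K\tau_j\big\}. \tag{5}$$

If $\log_2\beta_j\equiv\ell \pmod{2g+1}$, then $j$ *volunteers* with probability $\theta Q_{ij}/P_{ij}$. Volunteers with the same $\beta_j$ form a child team of that scale and of depth $g$. Its calendar consists of the later slots of the parent's calendar that are not own slots of the parent.

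**Rule 5 (several roles).** A node that belongs to several teams plays each role separately. If two or more of its roles transmit, it sends a dummy.

A volunteer can compute its calendar from the header, because a team's position advances exactly in the slots not owned by an alive ancestor. Headers are limited to the length given in Lemma 6, and a sender whose header would be longer sends a dummy instead. Only links with $T_j<T_i$ are used.

### C. AoI Definition

At the start of each slot, S generates an update with probability $p\in(0,1]$, independently of everything else. Initially all nodes hold an update generated at time $0$. Let $V(t)$ be the generation time of the freshest update at D at time $t$. The AoI and its average are

$$\Delta(t)=t-V(t),\qquad \bar\Delta=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[\Delta(t)].$$

We denote by $\bar\Delta^*$ and $\bar\Delta_{\rm ded}$ the infima of $\bar\Delta$ over centralized policies and over dedicated-slot protocols.

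## III. Analysis of Average AoI

We first reduce the average AoI to the delivery time of one update. We then show that BoR delivers an update in mean time $O(T)$.

### A. Reduction to a Single Update

**Lemma 1.** We have

$$\frac{1-p}{p}+T\ \le\ \bar\Delta^*\ \le\ \frac{1-p}{p}+5T. \tag{6}$$

Moreover, suppose that a procedure delivers one update within $F$ slots with probability at least $\rho$. Repeating it in independent frames of length $F$, each time with the freshest update at S, gives

$$\bar\Delta\le\frac{1-p}{p}+F\Big(\frac1\rho+\frac12\Big). \tag{7}$$

*Proof:* See Appendix A.

### B. Structure of a Run

Until Section III-D, we follow one update and ignore both the end of the frame and the header limit.

**Lemma 2.** If several teams are created in one slot, all but the one of largest scale can be ignored. With this convention, the alive teams are totally ordered by ancestry. Call the youngest of them the *leader*. The update can be received only in a window of the leader, and all other teams are silent in those slots.

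*Proof:* Teams created together have the same calendar and the same depth $g$. If their scales are $b'<b$, the congruence in Rule 4 gives

$$b\ge2^{2g+1}b'\ge(4^g+g)b'.$$

The smaller team thus expires by the end of the larger team's guard. Until then the larger team sends a dummy in every slot, so the smaller team has no effect.

The calendar of a descendant is contained in the calendar of each ancestor and avoids that ancestor's own slots. Hence an alive descendant jams all windows of its ancestors, while the ancestors are silent throughout its calendar. By induction over slots, each new team is a child of the leader, and the ordering is preserved. ∎

A window is an *attempt* if its team is the leader when the window begins. No calendar slot of a descendant lies between the first and last slots of a window, so no descendant expires during it. Consequently, a window that is not an attempt is jammed throughout. Likewise, an attempt is jammed after its first slot with a volunteer, and we say that it ends there. The first window of every team is an attempt.

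An attempt is *failed*, *clean* or *tied* if it has zero, one or several volunteers. For the analysis, let D apply Rule 4 too. Number the attempts in order and fix an integer $H$. Let $n^*$ be the first attempt in which D volunteers, or $H$ if that is smaller. All sums over attempts run over $n\le n^*$.

If attempt $n$ is window $r$ of a team of scale $b$, put $u_n=4^rb$. Let $b_n$ and $G_n$ be the scale and depth of the team it creates, with $b_n=G_n=0$ if it fails. Its *weight* is

$$w_n=u_n+G_n^2b_n.$$

The new team has $b_n(1+G_n(G_n+1)/2)\le G_n^2b_n$ own slots. By (5) and $G_n\ge4$,

$$w_n\le2G_n^2b_n\quad\text{unless attempt } n \text{ fails}. \tag{8}$$

The *progress* of a clean attempt with sender $i$ and volunteer $j$ is $T_i-T_j$. Other attempts have progress zero. Let $Y$ be the total progress, and define

$$U=\sum_n u_n,\qquad B=\sum_{n\text{ clean}}b_n,\qquad W=\sum_n w_n,\qquad W_{\rm bad}=\sum_{n\text{ not clean}}w_n.$$

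The *spine* consists of attempt $n^*$ and the attempts that created the team making attempt $n^*$ and that team's ancestors. The remaining attempts split into *excursions*. An excursion consists of one off-spine attempt by one of these teams, together with all attempts by the team it creates and by that team's descendants.

By Lemma 2, an excursion $I$ is an interval of consecutive attempts. All teams created in it expire, and the team that began it then makes the next attempt. Let $w(I)$ be its weight, and let $W_{\rm lost}=\sum_Iw(I)$.

**Lemma 3.** On every sample path, each team created in an excursion $I$ satisfies $4^Gb\le w(I)$. Attempt $n^*$ ends within $2W$ slots. Furthermore,

$$U\le4b_0+4B+W_{\rm bad}+9W_{\rm lost}, \tag{9}$$

$$KY\le KT+W_{\rm lost}. \tag{10}$$

*Proof:* Call a slot *idle* if no team owns it. An idle slot lies in the calendar of the leader, which remains the leader until its next window. That window is an attempt $n$, and we charge the slot to it. The slot's calendar position is less than $u_n$, so at most $u_n$ slots are charged to attempt $n$.

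Suppose that attempt $n^*$ ends after $t$ slots. At most $W$ of them are idle or owned by a team other than the root. Also, $4^rb_0<t\le4^{r+1}b_0$ for some $r\ge1$. The root therefore owns at most $(1+r(r+1)/2)b_0\le t/2$ of them. Thus $t\le2W$.

Suppose next that the first attempt of an excursion $I$ creates a team. Let $\mathcal A$ be the set of slots in this team's calendar up to the time when all teams created in $I$ have expired. Each slot of $\mathcal A$ is either owned by a team created in $I$, or idle and charged to an attempt of $I$. Hence $|\mathcal A|\le w(I)$. A team created in $I$ lives through more than $4^Gb$ slots of its calendar, all of them in $\mathcal A$. This proves the first claim.

Let $I$ begin in window $r$ of a team of scale $b$, and let the next attempt $n$ after $I$ be window $r'$ of that team. We claim that

$$u_n\le8\,w(I). \tag{11}$$

If $r'=r+1$, then $u_n=4\cdot4^rb\le4w(I)$. Otherwise window $r'-1$ was jammed by a team created in $I$. Then $\mathcal A$ contains the whole gap between windows $r'-2$ and $r'-1$. This gap has at least $2\cdot4^{r'-2}b=u_n/8$ slots, which proves (11).

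First windows contribute at most $4b_0+4\sum_nb_n\le4b_0+4B+W_{\rm bad}$ to $U$. Every other attempt either lies in an excursion, or lies on the spine and immediately follows an excursion. These two kinds contribute at most $W_{\rm lost}$ and, by (11), $8W_{\rm lost}$. This gives (9).

Finally, each sender on the spine after the first was a volunteer in the preceding spine attempt. Distances therefore decrease along the spine, and its total progress is at most $T$. Off the spine, (5) bounds $K$ times the progress of attempt $n$ by $b_n\le w_n$. This gives (10). ∎

### C. Mean Delivery Time

It remains to show that failures, ties and excursions account for a small fraction of the work.

**Lemma 4.** Condition on the history before attempt $n$, which is window $r$ of some team. Let $m_n$ be the number of volunteers in this attempt.

(a) Given that the attempt is clean, and given its sender and volunteer, the law of $G_n$ lies pointwise between $\nu/2$ and $2\nu$. The same holds given only the value $b_n>0$.

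(b) $\mathbb E[4^{m_n}G_n^2b_n;\ \text{tied}]\le25\,\theta\,\mathbb E[G_n^2b_n;\ \text{clean}]$.

(c) If the team has at most $r$ members, the attempt fails with probability at most $\theta$.

(d) If the team is $\{i\}$, the expected progress is at least $\tau_i/2$.

*Proof:* Let $a(s,i)$ be the probability that the attempt reaches slot $s$ and that member $i$ is the only transmitter in that slot. For each $g$, exactly one value of $\ell$ allows a given node $j$ to volunteer. So the event that the attempt ends in slot $s$, with sender $i$, depth $g$ and $j$ among the volunteers, has probability

$$a(s,i)\,\kappa\theta\,\nu(g)\,Q_{ij}. \tag{12}$$

Given this event, the other nodes volunteer independently, with probabilities summing to at most $\theta$. The attempt is then clean with probability at least $1-\theta$. Since $\theta\le1/2$, this proves the first part of (a).

For the second part, fix $s$, $i$ and a scale $b$. The probability of creating a team of scale $b$ and depth $g$ is $a(s,i)\kappa\nu(g)$ times two factors. One is the probability that some node with $\beta_j=b$ volunteers when allowed to, which does not depend on $g$. The other is the probability that no node with $\beta_j>b$ volunteers, which lies in $[1-\theta,1]$. This proves (a).

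Given the event in (12),

$$\mathbb E[4^{m_n};\ m_n\ge2]\le4\big(e^{3\theta}-1+\theta\big)\le25\,\theta(1-\theta).$$

Bound $b_n$ by the sum of $\beta_j$ over the volunteers, and sum (12) over $s,i,j,g$. This gives (b).

For (c), exactly one of the $m\le r$ members transmits in a given slot with probability $(m/r)(1-1/r)^{m-1}\ge1/(er)$. Every member $i$ of a team of scale $b$ has $K\tau_i\le b$. A lone transmission therefore finds a volunteer with probability at least $(1-\theta)\kappa\theta/\tau_i\ge\kappa\theta K/(2b)$. All $rb$ slots fail with probability at most $\exp(-\kappa\theta K/(2e))=\theta$.

For (d), put $A=\kappa\theta\sum_sa(s,i)$. By (12), the expected number of volunteers is $A/\tau_i$, and by (c) it is at least $1-\theta$. By (2) and (12), the expected progress is at least $(1-\theta)A\ge(1-\theta)^2\tau_i\ge\tau_i/2$. ∎

All expectations below are finite. Indeed, $b_n\le u_n/8+2KT$ by (2) and (5). Also $u_n\le4b_0+8\sum_{k<n}w_k$, by (11) applied with horizon $n$. Lemma 4(a) and induction on $n\le H$ then give $\mathbb E[w_n]<\infty$.

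**Lemma 5.** We have

$$\mathbb E[W_{\rm bad}]\le10^{-3}\,\mathbb E[U+B],\qquad \mathbb E[W_{\rm lost}]\le3\cdot10^{-3}\,\mathbb E[U+B]. \tag{13}$$

*Proof:* By Lemma 4(c), failed attempts in a window $r$ of a team with at most $r$ members have expected total weight at most $\theta\,\mathbb E[U]$. Any other failed attempt is made by a team created in a tied attempt $n$, in a window $r<m_n$. For each such $n$, these failures weigh at most $4^{m_n}b_n$ in total. Adding the weight (8) of the tie itself gives at most $4^{m_n}G_n^2b_n$. By Lemma 4(a), a clean attempt has conditional moments $\mathbb E[G_n^4]\le\Gamma^2$ and $\mathbb E[G_n^2]\le\Gamma$. Lemma 4(b) now yields

$$\mathbb E[W_{\rm bad}]\le\theta\,\mathbb E[U]+25\,\theta\,\Gamma\,\mathbb E[B].$$

By (4), this proves the first inequality.

Let $z(I)$ be the weight of the clean attempts in an excursion $I$. Excursions with $z(I)\le w(I)/2$ have total weight at most $2W_{\rm bad}$. Let $W'$ be the total weight of the other excursions. It suffices to prove that $\mathbb E[W']\le10^{-3}\,\mathbb E[B]$.

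*Step 1: covering by runs.* Fix a power of two $d$. Call a clean attempt *long* if $4^{G_n}b_n>d$. Deleting the long attempts cuts the sequence of clean attempts into runs. Let $S_d$ be the sum of the squares of the weights of these runs.

Consider an excursion counted in $W'$ with $d/2<w(I)\le d$. By Lemma 3, its clean attempts lie in a single run. Since $z(I)>d/4$, we have $w(I)<2z(I)\le8z(I)^2/d$. The excursions are disjoint, so

$$W'\le\sum_d\frac{8S_d}{d}. \tag{14}$$

*Step 2: one value of $d$.* For a clean attempt $n$, let $Z_n$ be the weight accumulated in the current run before $n$. Let $x_n=0$ if $n$ is long, and $x_n=w_n$ otherwise. Then

$$S_d=\sum_{n\text{ clean}}(2Z_nx_n+x_n^2),\qquad S_d\ge\sum_{n\text{ long}}Z_n^2. \tag{15}$$

By (8), $x_n\le d$, so $S_d$ is bounded.

Condition on the history before $n$, on the attempt being clean, and on its sender and volunteer. This determines $Z_n$ and $b_n$. Let $\rho_n(d)$ be the conditional probability that $n$ is long, and put $\lambda_n=4^{G_0}b_n$. If $d<\lambda_n$, then $x_n=0$. Otherwise, by (8) and Lemma 4(a), the conditional mean of $2Z_nx_n+x_n^2$ is at most

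$$4\Gamma b_nZ_n+4\Gamma^2b_n^2\ \le\ \frac{\rho_n(d)Z_n^2}{2}+\frac{12\,\Gamma^2b_n^2}{\rho_n(d)}.$$

By the second relation in (15), the first terms on the right sum to at most $\mathbb E[S_d]/2$ in expectation. Hence

$$\mathbb E[S_d]\le24\,\Gamma^2\,\mathbb E\sum_{n\text{ clean},\ \lambda_n\le d}\frac{b_n^2}{\rho_n(d)}. \tag{16}$$

*Step 3: summing over $d$.* Write $d=2^a\lambda_n$ with an integer $a\ge0$. Attempt $n$ is long exactly when $G_n\ge G_0+\lfloor a/2\rfloor+1$. By (3) and Lemma 4(a), $\rho_n(d)\ge(a+3)^22^{-a}/32$. Therefore

$$\sum_{d\ge\lambda_n}\frac1{d\,\rho_n(d)}\le\frac{32}{\lambda_n}\sum_{a\ge0}\frac1{(a+3)^2}\le\frac{16}{\lambda_n}.$$

Together with (14), (16) and (4), this gives

$$\mathbb E[W']\le3072\,\Gamma^2\,4^{-G_0}\,\mathbb E[B]\le10^{-3}\,\mathbb E[B].\qquad∎$$

We now combine the estimates. A clean attempt $n<n^*$ with volunteer $j_n$ is immediately followed by an attempt of the team $\{j_n\}$. The last attempt contributes $\tau_{j_n}\le T$ if it is clean. Lemma 4(d) thus gives

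$$\mathbb E\sum_{n\text{ clean}}\tau_{j_n}\le2\,\mathbb E[Y]+T.$$

From (5) and (10), we obtain

$$\mathbb E[B]\le\tfrac18\mathbb E[U]+6K\,\mathbb E[Y]+2KT\le\tfrac18\mathbb E[U]+8KT+6\,\mathbb E[W_{\rm lost}]. \tag{17}$$

Add $3$ times the expectation of (9) to $16$ times (17), and use $b_0\le2KT$:

$$\mathbb E[U+4B]\le152\,KT+3\,\mathbb E[W_{\rm bad}]+123\,\mathbb E[W_{\rm lost}].$$

By (13), the last two terms total at most $\frac12\mathbb E[U+B]$. It follows that $\mathbb E[U+B]\le304\,KT$. By (8) and Lemma 4(a),

$$\mathbb E[W]\le\mathbb E[W_{\rm bad}]+2\Gamma\,\mathbb E[B]\le1000\,\Gamma KT.$$

Attempt $n^*$ ends within $2W$ slots, and this bound on $\mathbb E[W]$ does not depend on $H$. Letting $H\to\infty$ and using monotone convergence, we conclude that

$$\mathbb E[\text{time until D receives the update}]\le2000\,\Gamma KT. \tag{18}$$

### D. Order Optimality

**Lemma 6.** There is a universal constant $c$ such that, with probability at least $3/4$, every header sent by a lone transmitter in the first $F$ slots, up to delivery, has at most $c\big(\log(N+2)+\log^5(2T)\big)$ bits.

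*Proof:* See Appendix B.

**Theorem 1.** There is a universal constant $C$ with the following property. For every network of Section II (one collision domain, with independent erasures of known probabilities) and every $p\in(0,1]$, the feedback-free BoR protocol satisfies

$$\frac{1-p}{p}+T\ \le\ \bar\Delta^*\ \le\ \bar\Delta_{\rm BoR}\ \le\ \frac{1-p}{p}+CT.$$

In particular, $\bar\Delta_{\rm BoR}\le C\,\bar\Delta^*$. The protocol does not depend on $p$, and its headers have $O\big(\log(N+2)+\log^5(2T)\big)$ bits.

*Proof:* By (18) and Markov's inequality, the unrestricted run delivers the update within $F$ slots with probability at least $3/4$. The header limit changes the run only if it affects a lone transmitter. By Lemma 6, a frame therefore succeeds with probability at least $1/2$. The result follows from (6) and (7), since $F=O(T)$. ∎

**Remark 1.** The proof gives a constant of roughly $10^{18}$. Theorem 1 thus settles the order of the optimal feedback-free AoI, but it is not a practical design.

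If there are no links between relays, a much simpler protocol suffices. S transmits for $\lceil T\rceil$ slots. In each of them, a receiver $j$ volunteers with probability $\tau_SQ_{Sj}/(\lceil T\rceil P_{Sj})$. The volunteering relays then transmit for another $\lceil T\rceil$ slots.

The volunteering events, including those of D, are independent and have probabilities $x_k$ summing to one. By the weighted AM–GM inequality, exactly one occurs with probability at least $\prod_k(1-x_k)^{1-x_k}\ge1/e$. A volunteering relay has $P_{jD}=1/T_j>1/T$. So $\rho\ge e^{-1}(1-e^{-1})$, and (7) gives $\bar\Delta\le(1-p)/p+10\lceil T\rceil$.

## IV. Comparison with Dedicated Slots and Discussions

Dedicating slots also avoids feedback, and it avoids collisions as well. The next theorem gives its worst-case cost.

**Theorem 2.** There are universal constants $c_1,c_2>0$ such that, for all $N\ge2$ and $p\in(0,1]$,

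$$c_1\frac{N}{\ln N}\ \le\ \sup\frac{\bar\Delta_{\rm ded}}{\bar\Delta^*}\ \le\ c_2\frac{N}{\ln N}.$$

The supremum is over the networks of Section II with at most $N$ relays. The upper bound is achieved by a deterministic periodic schedule.

*Proof:* See Appendix C.

**Remark 2.** The separation already appears with two hops. Take $p=1$ and $N$ parallel relays with $P_{Sj}=1/N$ and $P_{jD}=1$. Then $T<3$, so the feedback-free protocol of Remark 1 has average AoI at most $30$ for every $N$. By (19) below, every dedicated-slot protocol has average AoI at least $\frac34\sqrt N$.

Theorems 1 and 2 locate the gain of opportunistic relaying. Letting a node's access to the channel depend on what it has received can save a factor of order $N/\log N$. Telling it what the other nodes have received saves at most a further constant factor.

The proof of Theorem 1 uses the channel model in two places. Lemma 2 needs every collision to be destructive, which excludes capture and spatial reuse. Lemma 4 needs receptions at different nodes to be independent. The energy spent on dummy packets is not counted.

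## V. Conclusions

We have studied cooperative status updating over arbitrary topologies with known, independent erasures in one collision domain. The minimum average AoI is of order $(1-p)/p+T$, where $T$ is the anypath distance. This order is achievable without any feedback, using polylogarithmic headers, whereas dedicated slots lose a factor $\Theta(N/\log N)$ in the worst case. The best feedback-free constant remains open, as does the effect of capture or correlated erasures.

## Appendix

### A. Proof of Lemma 1

Put $T'=T+(1-p)/p$. For $s\ge1$, let $d_s$ be the least $d$ with $V(s+d)\ge s$. Since $\Delta(t)$ counts the times $s\le t$ with $V(t)<s$,

$$\sum_{t=1}^n\Delta(t)=\sum_{s=1}^n\min\{d_s,\ n+1-s\}.$$

Fix $s$ and consider $t\ge s$. If no update is generated in $[s,t)$, let $\Phi(t)=T'$. Otherwise let $\Phi(t)$ be the smallest $T_i$ among the nodes that have held such an update by time $t$. Then $\Phi$ is nonincreasing, starts at $T'$, and reaches $0$ at time $s+d_s$.

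Under any centralized policy, $\Phi$ falls by at most one per slot in conditional expectation. After the first arrival this follows from (1), because a node sending a relevant update has $T_i\ge\Phi(t)$. Before it, the expected fall is at most $p\big((1-p)/p+1\big)=1$. Optional stopping gives

$$\mathbb E\big[\min\{d_s,\ n+1-s\}\big]\ge T'\Pr\big(V(n+1)\ge s\big).$$

Summing over $s$,

$$\sum_{t=1}^n\mathbb E[\Delta(t)]\ge T'\big(n+1-\mathbb E[\Delta(n+1)]\big).$$

If $\bar\Delta<\infty$, then $\mathbb E[\Delta(n+1)]$ is bounded along a subsequence. Hence $\bar\Delta\ge T'$.

For (7), the age at time $t$ is at most the sum of three terms:

- the time since the current frame began, which averages at most $F/2$;
- the time from the start of the last successful frame (or from time $0$) to the start of the current frame, which has mean at most $F/\rho$;
- the age at S of the update selected in that frame, which has mean at most $(1-p)/p$, because successes are independent of arrivals.

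Finally, a controller can run the anypath walk. By Markov's inequality, the walk ends within $\lfloor2T\rfloor$ slots with probability at least $1/2$. Then (7) gives the upper bound in (6). ∎

### B. Proof of Lemma 6

Every team listed in a header has completed its guard. In the first $F$ slots, its scale and position are therefore at most $F$. Lone transmitters draw at most $F$ depths, each with a fixed finite mean. By Markov's inequality and a union bound, all these depths are $O(F)$ with probability at least $7/8$. Each listed team, and the pair $(g,\ell)$, then takes $O(\log F)$ bits.

Fix a scale $b\le F$. Number the non-root teams of this scale in order of creation, and let $G^{(k)}$ be the depth of the $k$th. While team $k$ is alive, every new team is its descendant. Each such team of scale $b$ spends $b$ slots of team $k$'s calendar on its guard before another team is created. Hence team $k$ can be alive when team $k'>k$ is created only if

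$$2\cdot4^{G^{(k)}}\ge k'-k.$$

By Lemma 4(a) and (3), this event has probability $O\big(\log^2(2(k'-k))/(k'-k)\big)$, conditionally on the earlier depths. For fixed $k'\le F$, these bounds sum over $k<k'$ to at most some $\mu=O(\log^3F)$.

The number $X$ of these events that occur thus satisfies $\mathbb E[2^X]\le e^\mu$. It follows that

$$\Pr\big(X>2\mu+2\log_2F+3\big)\le\frac1{8F^2}.$$

Take a union bound over $k'\le F$ and over the at most $1+\log_2F$ scales. With probability at least $7/8$, every header lists $O(\log^4F)$ teams. Adding the sender's identity and using $F=O(T)$ proves the lemma. ∎

### C. Proof of Theorem 2

*Lower bound.* Let layer $0$ be $\{S\}$ and let layer $h\ge2$ be $\{D\}$. Let each of the layers $1,\dots,h-1$ contain $M$ relays. Each node has a link to every node of the next layer and no other links. Links into a relay have success probability $p/M$, and links into D have success probability $p$.

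A lone transmission reaches the next layer with probability at least $1-e^{-p}\ge p/2$. So $T\le2h/p$ by (1), and $\bar\Delta^*\le11h/p$ by (6).

Consider a dedicated-slot protocol and condition on its assignment. Let $x=hM^{1-1/h}/(2p)$ and $t>x$. Suppose that $n_k$ of the last $\lfloor x\rfloor$ slots before time $t$ are assigned to layer $k$.

If $\Delta(t)\le x$, then an update has crossed all the layers within these slots. This requires one slot from each of the layers $0,\dots,h-1$ such that the owner of each slot hears the previous one and D hears the last. By a union bound and the AM–GM inequality,

$$\Pr(\Delta(t)\le x)\le\frac{p^h}{M^{h-1}}\prod_{k=0}^{h-1}n_k\le\frac{(px/h)^h}{M^{h-1}}=2^{-h}.$$

Therefore

$$\bar\Delta_{\rm ded}\ge\frac{3h}{8p}\,M^{1-1/h}. \tag{19}$$

Choose $h=\lceil\log_2N\rceil+1$ and $M=\lfloor N/(h-1)\rfloor$. Then $M^{1/h}\le2$, and

$$\frac{\bar\Delta_{\rm ded}}{\bar\Delta^*}\ge\frac{N}{120\lceil\log_2N\rceil}.$$

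*Upper bound.* Take any network. Put $m=3T/\ln N$ and $L=\lceil3N^{1/3}\rceil$. Give each node $i\ne D$ an independent i.i.d. sequence of symbols. A symbol is a *stop* with probability $1/(m+1)$. Otherwise it is a *transmission*, which carries an independent copy of $R_i$.

Release $L$ walkers from S, one after another. A walker at $i$ reads the next unread symbol of $i$. On a stop it dies. On a transmission it takes the step of the anypath walk determined by the attached receiver set. The walkers are i.i.d., since each reads only fresh symbols.

Let $\sigma$ be the duration of the anypath walk. By Jensen's inequality, a walker reaches D with probability

$$\mathbb E\big[(1+1/m)^{-\sigma}\big]\ge e^{-T/m}=N^{-1/3}.$$

Hence all $L$ walkers die with probability at most $e^{-3}<1/16$.

Let $\delta_i$ be the probability that a walker dies at $i$, so that $\sum_i\delta_i\le1$. Put $k_i=2$ if $\delta_i\le1/(8L^2)$, and $k_i=L+1$ otherwise. At most $8L^2$ nodes are of the second kind, so

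$$\sum_ik_i\le2(N+1)+8L^2(L+1)=O(N).$$

The probability that at least $k_i$ walkers die at some node $i$ is at most

$$\binom L2\sum_{i:\,k_i=2}\delta_i^2\le\frac1{16}.$$

Now assign to each node $i$ one slot for every transmission symbol before its $k_i$th stop. Schedule the nodes in decreasing order of $T_i$, and let each send the update if it has received it. The slot counts are independent of the attached receiver sets, so these sets can serve as the channel outcomes.

Outside the two bad events above, some walker reaches D, and every transmission it reads is an assigned slot. It visits nodes in strictly decreasing order of distance, so the schedule delivers the update along its path.

The schedule has mean length $m\sum_ik_i$. Its length exceeds $8m\sum_ik_i$ with probability at most $1/8$. With probability at least $3/4$, it is therefore both this short and successful. By averaging, some deterministic schedule of length $O(TN/\ln N)$ delivers the update with probability at least $3/4$. Repeating it and applying (7) and (6),

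$$\bar\Delta_{\rm ded}\le\frac{1-p}{p}+O\Big(\frac{TN}{\ln N}\Big)\le c_2\,\frac N{\ln N}\,\bar\Delta^*.\qquad∎$$
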